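# A short proof of a corrected error bound for nonnegative tensor completion in dynamic counterfactual prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each region follows one policy per day, the outcomes of the other policies can be predicted by completing a nonnegative low-rank tensor. The main theorem of Zhen and Wang (2024) bounds the error of approximate least squares in this problem. This article shows that the theorem is false in its printed generality and gives a three-step elementary proof of a corrected version, which adds one term to the rate. The proof assumes randomized policies, independent nonnegative sub-Gaussian outcomes and tensors with bounded entries. It uses only upward rounding, one exponential moment and a union bound, and it drops the original assumption on the temporal factors. The printed statement is recovered with its exact constants when the entry bound is at most 13 times the noise parameter. A short further argument recovers it for all large samples when only the numbers of regions and days grow.

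*Key words and phrases.* Bracketing, causal inference, exponential moment, least squares, tensor decomposition.

## 1. Introduction

A government that adopts one mobility restriction never observes what another would have achieved. With $N$ regions, $M$ policies and $T$ days, only $NT$ of the $NMT$ potential outcomes are recorded. Zhen and Wang (2024) predict the others by fitting a nonnegative tensor of CP rank $r$ whose temporal factors have at most $\kappa$ constant pieces. Their Theorem 5.1 asserts that any admissible tensor that fits the data nearly as well as the truth is close to the truth.

Error bounds for completing tensors of potential outcomes have been obtained in other models by Mandal and Parkes (2019) and Zhou, Reich and Yang (2026). The work closest to ours in method descends from Barron (1991), who combines a Bernstein-type inequality for the excess squared loss with a union bound. Jain, Gutierrez and Haupt (2017) discretize the CP factors and obtain a rate of the same form as ours, and Zhang and Ng (2022) take this approach to a nonnegative tensor factorization. Balázs, György and Szepesvári (2016) give a general bound for approximate empirical risk minimizers. The exponential inequality used below is an instance of their moment condition.

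However, these results do not directly give the theorem in question. The bound of Jain, Gutierrez and Haupt holds in expectation, under Bernoulli sampling, for a likelihood estimator confined to a grid. Balázs, György and Szepesvári treat identically distributed observations, and they pass from a grid to the whole class through a random Lipschitz constant that needs its own probability bound. Moreover, the printed theorem turns out to need a correction.

In this paper we use the nonnegativity of the data to simplify the argument. Raising a prediction in $[0,1]$ by $h$, within that interval, increases its squared distance to any nonnegative observation by at most $2h$, however large the observation is. Rounding the factors *upward* therefore has a deterministic cost. This is a form of the classical bracketing device (van de Geer (2000)). On the resulting grid, one exponential moment handles the noise and the missing pattern together. No peeling, chaining, symmetrization or truncation of the noise is needed, and no concentration theorem is quoted.

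We make three contributions, all for randomized policies, independent nonnegative sub-Gaussian outcomes and bounded tensors. First, we prove the theorem with one additional term in its rate, over a larger parameter space and without its Assumption C. Second, we give a rank-one example that meets every printed assumption and violates the printed conclusion with probability one, so some correction is unavoidable. Third, we give explicit conditions under which the printed statement holds unchanged. They cover the asymptotic example discussed by Zhen and Wang. We have not seen the supplement containing the original proof, and we use nothing from it.

Sections 2 and 3 fix the notation and the model. Section 4 states the results, and Section 5 discusses their scope. Complete proofs follow in the Supplementary Material, where Section S.1 is the whole proof of the main theorem.

## 2. Notations

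Write $[n]=\{1,\ldots,n\}$, $*$ for the entrywise product and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between tensors are entrywise. For a probability vector $p$ on $[M]$, let $\|\mathcal T\|_{F(p)}^2=\sum_{n,m,t}p_m\mathcal T_{n,m,t}^2$. A *jump* of $w\in\mathbb R^T$ is an index $t<T$ with $w_t\ne w_{t+1}$. We set
$$K=NT,\qquad d=(N+M+\kappa)r,$$
and assume $K\ge2$, since the probability bounds are empty otherwise.

By Markov's inequality and a union bound, if $\mathbb Ee^{Z_j}\le1$ for all $j\in[J]$, then
$$P\Big(\max_jZ_j\le\log(JK^2)\Big)\ge1-K^{-2}.\tag{1}$$

## 3. Dynamic counterfactual prediction

### 3.1. Counterfactual model

The tensor $\mathcal A\in\mathbb R^{N\times M\times T}$ collects the potential outcomes, and $\Theta^*=\mathbb E\mathcal A$. Region $n$ follows policy $X_{n,t}\in[M]$ on day $t$. The observed entries are those where $\delta_{n,m,t}=\mathbf 1\{X_{n,t}=m\}$ equals one. The estimation error and the excess loss of a tensor $\Theta$ are
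$$R(\Theta)=\frac{\|\Theta-\Theta^*\|_{F(p)}^2}{K},\qquad L(\Theta)=\frac{\|(\Theta-\mathcal A)*\delta\|_F^2-\|(\Theta^*-\mathcal A)*\delta\|_F^2}{K},$$
where $p$ is the distribution of the policies.

### 3.2. Nonnegative tensor decomposition

For $b>0$, let $\mathcal F_b$ consist of the tensors with entries at most $b$ that can be written as
$$\Theta_{n,m,t}=\sum_{k=1}^rU_{n,k}V_{m,k}W_{t,k},$$
where $U,V,W$ are nonnegative and each column of $W$ has at most $\kappa-1$ jumps. We assume throughout that $\Theta^*\in\mathcal F_b$.

Zhen and Wang place the truth and the estimator in a smaller class, which we call $\Gamma_\xi$. Its members have such a decomposition with nondecreasing columns of $V$, have CP rank $r$, and admit a decomposition whose factor rows have Euclidean norm at most $\xi$. The last condition bounds the entries by $\xi^3$, so $\Gamma_\xi\subset\mathcal F_{\xi^3}$.

## 4. Asymptotic properties

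We keep the first two assumptions of Zhen and Wang (2024) and include their unconfoundedness condition in the first.

**Assumption A.** The $X_{n,t}$ are independent with common distribution $p$, and the array $(X_{n,t})$ is independent of $\mathcal A$.

**Assumption B.** The entries of $\mathcal A$ are independent, nonnegative and sub-Gaussian with parameter $\sigma>0$. That is, $\mathbb E\exp\{s(\mathcal A_{n,m,t}-\Theta^*_{n,m,t})\}\le e^{s^2\sigma^2/2}$ for all real $s$.

Their Assumption C bounds the distance between two temporal factor matrices by $C\sqrt T$ times a distance between their lists of segment levels. Constant matrices show that $C\ge1$, and the assumption holds with $C=1$ when $\kappa\in\{1,T\}$. For other $\kappa$ it forces a restriction of the class, because two columns can share their levels and jump at different times. We do not use it, and below $C$ is any number at least one.

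The printed Theorem 5.1 asserts that an estimator $\hat\Theta\in\Gamma_\xi$ satisfies
$$L(\hat\Theta)\le2\epsilon\quad\Longrightarrow\quad R(\hat\Theta)\le4\epsilon\tag{2}$$
with probability at least $1-2K^{-2}-2K^{-d}(C\sqrt r)^{-\kappa r}$, when $\epsilon$ equals
$$\epsilon_0=\max\left\{\frac{2^{11}\sigma^2\big(d\log K+\kappa r\log(C\sqrt r)\big)}{K},\ \xi^6\sqrt{\frac{\log K}{K}}\right\}.$$
Our main result is its corrected form.

**Theorem 4.1.** *Under Assumptions A and B, with probability at least $1-K^{-2}$,*
$$\frac34R(\Theta)\le L(\Theta)+(32\sigma^2+10b^2)\frac{d\log K}{K}\qquad\text{for all }\Theta\in\mathcal F_b.\tag{3}$$
*In particular, if $b=\xi^3$, then on this event (2) holds for every $\hat\Theta\in\mathcal F_b$ with*
$$\epsilon=\max\Big\{\epsilon_0,\ \frac{11\xi^6d\log K}{K}\Big\}.$$

All the dimensions may diverge in Theorem 4.1. If $M,\kappa,r,\xi,\sigma$ are fixed, the last term of (3) is $O(\log(NT)/T)$. This gives the rate of Zhen and Wang for $T=O(N)$. Up to logarithms, it improves their rate $(NT)^{-1/2}$ for least squares when $N$ is much smaller than $T$. Their unweighted bound carries over as well, since $\|\hat\Theta-\Theta^*\|_F^2/(NMT)\le R(\hat\Theta)/(M\min_mp_m)$.

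The need for a correction comes from the second term of $\epsilon_0$. That term has the size of the sampling fluctuation for one fixed tensor, whereas an estimator can adapt to the missing pattern even in the absence of noise.

**Proposition 4.2.** *Let $M=2$, $r=1$, $p=(1/2,1/2)$, $2\le\kappa\le T$ and $\xi,\sigma>0$. There are a model with $\Theta^*\in\Gamma_\xi$ satisfying Assumptions A and B and an estimator $\hat\Theta\in\Gamma_\xi$ such that, for every realization,*
$$L(\hat\Theta)=0\qquad\text{and}\qquad R(\hat\Theta)\ge\frac{\xi^6}{32T}.$$
*Hence (2) fails with probability one whenever $0\le\epsilon<\xi^6/(128T)$.*

To contradict the printed theorem, take $\xi=1$ and $\kappa=T\ge2$, so that Assumption C holds with $C=1$. Let $N>2^{14}T\log K$ and $\sigma^2\log K<2^{-19}$. Then $d\le2N$, and both terms of $\epsilon_0$ are below $1/(128T)$. Such examples exist with $N$ and $T$ both arbitrarily large.

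The printed statement does hold over a wide range of parameters.

**Proposition 4.3.** *Let Assumptions A and B hold with $b=\xi^3$, and suppose that one of the following is true:*

1. *$\xi^3\le13\sigma$;*
2. *$121d^2\log K\le K$;*
3. *$22\xi^6\kappa r(NM+\log K)\le K\epsilon_0$.*

*Then, with probability at least $1-2K^{-2}$, (2) holds with $\epsilon=\epsilon_0$ for every $\hat\Theta\in\mathcal F_b$.*

Since $K\epsilon_0\ge\max\{2^{11}\sigma^2N\log K,\ \xi^6\sqrt{K\log K}\}$, condition 3 holds for all large $K$ when $M,\kappa,r,\xi,\sigma$ are fixed, whatever the relative sizes of $N$ and $T$. More precisely, once $K\ge(44\kappa r)^2\log K$, it holds as soon as $\epsilon_0\ge44M\kappa r\,\xi^6/T$. In the setting of Proposition 4.2 with $\kappa$ fixed, this matches the threshold for failure up to a constant factor.

## 5. Conclusion and discussions

This article derives a corrected form of the error bound of Zhen and Wang (2024) from upward rounding and one exponential moment. Counting the jump locations replaces Assumption C, a bound on the entries replaces incoherence, and the ordering of the policies plays no role.

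The printed theorem cannot be proved in full, because Proposition 4.2 refutes it. We have not decided its validity for every choice of parameters. Where neither Proposition 4.2 nor Proposition 4.3 applies, we claim only the corrected bound.

## Supplementary Material

### S.1. Proof of Theorem 4.1

Dividing all tensors and $\sigma$ by $b$, we may assume $b=1$ when proving (3).

*Step 1: Round upward.* Let $\Theta\in\mathcal F_1$. Each of its rank-one terms is nonnegative and hence at most one, so the maxima of its three factor columns have product at most one. We may therefore rescale the columns so that all factor entries lie in $[0,1]$, using zero columns for a vanishing term.

Round every factor entry up to the grid $\{1/K,2/K,\ldots,1\}$. Form the resulting tensor, cap its entries at one, and call it $\Theta'$. Each product of three factor entries grows by at most $3/K$, so
$$0\le\Theta'-\Theta\le3r/K.$$
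For $0\le\theta\le\theta'\le1$, the difference
$$(\theta'-y)^2-(\theta-y)^2=(\theta'-\theta)(\theta'+\theta-2y)$$
is at most $2(\theta'-\theta)$ if $y\ge0$, and at least $-2(\theta'-\theta)$ if $y\le1$. Since $\mathcal A\ge0$ and $\Theta^*\le1$, it follows that
$$L(\Theta')\le L(\Theta)+6r/K,\qquad R(\Theta')\ge R(\Theta)-6r/K.\tag{4}$$

Rounding creates no new jumps in $W$. Thus $\Theta'$ is determined by $d$ grid values and, for each column of $W$, one of at most $T^{\kappa-1}$ sets of jumps. As $(\kappa-1)r\le d-2$, the nonrandom set $\mathcal G=\{\Theta':\Theta\in\mathcal F_1\}$ satisfies
$$|\mathcal G|\le K^dT^{(\kappa-1)r}\le K^{2d-2}.$$

*Step 2: Bound one exponential moment.* Fix $\Theta\in\mathcal G$. Let $D_{n,t}$ and $\zeta_{n,t}$ be the entries of $\Theta-\Theta^*$ and $\mathcal A-\Theta^*$ at $(n,X_{n,t},t)$. The pairs $(D_{n,t},\zeta_{n,t})$ are independent, $|D_{n,t}|\le1$, and
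$$KL(\Theta)=\sum_{n,t}(D_{n,t}^2-2D_{n,t}\zeta_{n,t}),\qquad KR(\Theta)=\sum_{n,t}\mathbb ED_{n,t}^2.$$
Dropping the indices, Assumptions A and B give
$$\mathbb E(e^{s\zeta}\mid X)\le e^{s^2\sigma^2}\qquad\text{for }|s|\le1.\tag{5}$$
Set $\lambda=1/(16\sigma^2+2)$ and $a=\lambda-4\lambda^2\sigma^2$. Then $0\le a\le\lambda\le1/2$ and $a-\lambda^2/2=3\lambda/4$. Apply (5) with $s=2\lambda D$, and then use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ together with $D^4\le D^2$:
$$\mathbb Ee^{-\lambda(D^2-2D\zeta)}\le\mathbb Ee^{-aD^2}\le1-\Big(a-\frac{\lambda^2}{2}\Big)\mathbb ED^2\le\exp\Big(-\frac{3\lambda}4\mathbb ED^2\Big).$$
Multiplying over $(n,t)$ yields
$$\mathbb E\exp\Big\{\lambda K\Big(\frac34R(\Theta)-L(\Theta)\Big)\Big\}\le1.$$

*Step 3: Take a union bound.* By (1), with probability at least $1-K^{-2}$ we have $\frac34R-L\le2d\log K/(\lambda K)$ throughout $\mathcal G$. On this event, (4) gives, for every $\Theta\in\mathcal F_1$,
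$$\frac34R(\Theta)-L(\Theta)\le(32\sigma^2+4)\frac{d\log K}{K}+\frac{21r}{2K}.$$
Since $d\ge3r$ and $K\ge2$, we have $21r/2\le6d\log K$. This proves (3).

For the stated $\epsilon$, the last term of (3) is at most $\epsilon/64+10\epsilon/11\le\epsilon$. Hence $L(\hat\Theta)\le2\epsilon$ implies $\frac34R(\hat\Theta)\le3\epsilon$, which is (2). ∎

*Remark.* Zhen and Wang display the sub-Gaussian inequality only for $s>0$. Theorem 4.1 holds under that weaker reading too, because (5) does. Indeed, conditionally on $X$, letting $s\downarrow0$ gives $\mathbb E\zeta^2\le\sigma^2$. For $-1\le s<0$, the bound $\zeta\ge-1$ gives $s\zeta\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ then gives $\mathbb Ee^{s\zeta}\le1+s^2\sigma^2$.

### S.2. Proof of Proposition 4.2

Let both tensors have temporal factor $W_t=\xi\mathbf 1\{t=1\}$, and take
$$U_n^*=\xi/2,\quad V_m^*=\xi,\qquad\hat U_n=\xi/X_{n,1},\quad\hat V_m=\xi m/2.$$
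All factor entries lie in $[0,\xi]$, both policy factors are nondecreasing, and $W$ has one jump. So both tensors belong to $\Gamma_\xi$. Let $\mathcal A_{n,m,t}=0$ for $t>1$, and let $\mathcal A_{n,m,1}=\xi^3/2\pm\min\{\sigma,\xi^3/2\}$, with fair signs independent of each other and of the policies. Assumption B holds because $\cosh x\le e^{x^2/2}$.

Both tensors vanish for $t>1$ and equal $\xi^3/2$ at each $(n,X_{n,1},1)$. They therefore agree on all observed entries, and $L(\hat\Theta)=0$. At the unobserved entry of region $n$ on day 1, $\hat\Theta$ equals $\xi^3$ or $\xi^3/4$, while $\Theta^*$ equals $\xi^3/2$. Hence
$$R(\hat\Theta)\ge\frac1{NT}\cdot N\cdot\frac12\cdot\frac{\xi^6}{16}=\frac{\xi^6}{32T}.\qquad∎$$

The same calculation applies with $\mathcal A=\Theta^*$, in which case $\hat\Theta$ is an exact least squares solution.

### S.3. Proof of Proposition 4.3

Under condition 1 or 2 we have $11\xi^6d\log K/K\le\epsilon_0$, so Theorem 4.1 applies directly. For condition 3 we treat the noise and the missing pattern separately. Rescale to $b=1$, keep the notation of Section S.1, and put
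$$Q(\Theta)=\frac1K\|(\Theta-\Theta^*)*\delta\|_F^2,\qquad H=\kappa r(NM+\log K).$$

*The noise.* We have $K(\frac78Q-L)=\sum_{n,t}(2D_{n,t}\zeta_{n,t}-D_{n,t}^2/8)$. Conditioning on the policies, Assumption B gives $\mathbb E\exp\{K(\frac78Q-L)/(16\sigma^2)\}\le1$ at each point of $\mathcal G$. The bound for $R$ in (4) also holds for $Q$, by the same argument. Thus (1) and (4) show that, with probability at least $1-K^{-2}$,
$$\frac78Q\le L+\frac{32\sigma^2d\log K+12r}{K}\qquad\text{on }\mathcal F_1.\tag{6}$$

*The missing pattern.* Let $\Theta\in\mathcal F_1$. The temporal factors of $\Theta$ and $\Theta^*$ have at most $2(\kappa-1)r$ jumps in total, and these cut $[T]$ into at most $2\kappa r$ intervals $I$. On each cell $\{n\}\times\{m\}\times I$, the squared entries of $\Theta-\Theta^*$ equal a constant in $[0,1]$. Therefore
$$K\Big(\frac78R-Q\Big)(\Theta)=\sum_{n,m,t}\Big(\frac78p_m-\delta_{n,m,t}\Big)(\Theta-\Theta^*)_{n,m,t}^2\le\sum_{(n,m,t)\in S}\Big(\frac78p_m-\delta_{n,m,t}\Big)=:Z_S,$$
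where $S$ is the union of the cells over which $\frac78p_m-\delta_{n,m,t}$ has a positive sum. Counting the cuts and the choices of cells, $S$ belongs to a nonrandom family of size
$$J\le T^{2(\kappa-1)r}\,2^{2\kappa rNM},$$
so that $\log(JK^2)\le2H$.

For a fixed $S$, we can write $Z_S=\sum_{n,t}(\frac78\mathbb EB_{n,t}-B_{n,t})$ with independent indicators $B_{n,t}=\mathbf 1\{(n,X_{n,t},t)\in S\}$. Since $1-e^{-1/4}\ge7/32$, each indicator satisfies $\mathbb Ee^{-B/4}\le\exp(-\frac7{32}\mathbb EB)$. Hence $\mathbb Ee^{Z_S/4}\le1$. By (1), with probability at least $1-K^{-2}$,
$$\frac78R\le Q+\frac{8H}{K}\qquad\text{on }\mathcal F_1.\tag{7}$$

Combine (6) and (7), using $3/4\le(7/8)^2$ and $r\le H$, and undo the scaling. With probability at least $1-2K^{-2}$,
$$\frac34R\le L+\frac{32\sigma^2d\log K+20\xi^6H}{K}\qquad\text{on }\mathcal F_{\xi^3}.$$
Under condition 3 the last term is at most $\epsilon_0/64+10\epsilon_0/11\le\epsilon_0$, and (2) follows. ∎
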